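# A Telescoping Proof of the Restricted $p$-Isometry Condition for Partially Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bi, Kong, and Xiu on exact recovery of partially sparse signals by partial $l_p$ minimization, $p\in(0,1]$. One telescoping sum replaces the usual partition of the error into blocks and the norm comparison between neighbouring blocks. The argument also shows that the two parameters of the theorem can be reduced to one.

## 1. Introduction

In partially sparse signal recovery (PSSR), a vector is to be found from linear measurements when only a prescribed part of it is sparse. The problem arises in image reconstruction and derivative-free optimization; see [1–4]. Bandeira et al. [1] reduced it to ordinary sparse signal recovery (SSR) by projecting away the dense part, which makes the restricted isometry property (RIP) of Candès and Tao [5] applicable. For SSR, Chartrand [6] studied $l_p$ minimization with $p<1$, and Chartrand and Staneva [7] proved exact recovery under a restricted $p$-isometry property ($p$-RIP). Bi, Kong, and Xiu [8, Theorem 5] combined these approaches and obtained a $p$-RIP condition for PSSR with two parameters $a_1,a_2$.

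The proofs of such $p$-RIP conditions that we know follow Candès, Romberg, and Tao [9]. The error is sorted off the support and cut into blocks, and the first block is joined to the support. The key estimate then bounds the $l_2$-norm of each later block by the $l_p$-norm of its predecessor. The shortest version we know is that of Shen and Li [10, Theorem 2.1]; see also Zhou and Yu [11]. Both use blocks of equal size, which corresponds to $a_1=a_2$. In [8] the first block has a different size and needs additional estimates.

For the ordinary RIP, Cai, Wang, and Xu refined the block method with a shifting inequality [12] and with a norm inequality whose error terms telescope over disjoint blocks [13]. Cai and Zhang [14] replaced the blocks by a convex combination of sparse vectors, but $\|\cdot\|_p^p$ is not convex for $p<1$.

Here we keep the sorting and remove the key estimate. We compare the truncations of the error after $j$ and after $j+m$ entries, and sum over *all* $j$. Each entry off the support is then counted exactly once, so the trivial bound $\|z\|_2\le\sqrt m\,\|z\|_\infty$ for $m$-sparse $z$ is enough. In terms of [9], this amounts to adding up the $m$ shifts of the block partition. We have not seen this argument elsewhere. A scalar inequality then reduces $a_1,a_2$ to their minimum, so unequal sizes never enter.

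Section 2 fixes the model and notation. Section 3 proves both recovery theorems of [8], using no earlier recovery result. Section 4 comments on sharpness and on the form of the statement.

## 2. Preliminaries

Throughout, $0<p\le1$ and $q=1-p/2$. We write $\|z\|_0$ for the number of nonzero entries of $z$ and call $z$ *$s$-sparse* if $\|z\|_0\le s$. We use the triangle inequality for $\|\cdot\|_p^p$ and Hölder's inequality in the forms
$$\|z+w\|_p^p\le\|z\|_p^p+\|w\|_p^p,\qquad \|z\|_p^p\le\|z\|_0^{\,q}\,\|z\|_2^p. \tag{1}$$

**Definition 1** ($p$-RIC [7]). For $s>0$, the restricted $p$-isometry constant $\delta_s$ of a matrix $\Phi$ is the least $\delta\ge0$ for which every $s$-sparse $z$ satisfies
$$(1-\delta)\|z\|_2^p\le\|\Phi z\|_p^p\le(1+\delta)\|z\|_2^p. \tag{2}$$

Thus $\delta_s$ is nondecreasing in $s$. We quote the result of Chartrand and Staneva for comparison only.

**Theorem 2** (see [7]). *Let $\|x\|_0=k\ge1$, $c>1$, and $a=\lceil c^{1/q}k\rceil/k$. If $1+\delta_{ak}<c\,(1-\delta_{(a+1)k})$, then $x$ is the unique minimizer of $\|u\|_p^p$ subject to $\Phi u=\Phi x$.*

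For PSSR, let $A=[A_1,A_2]$, where $A_1\in\mathbb R^{M\times(N-r)}$ and $A_2\in\mathbb R^{M\times r}$, and let $A_2$ have full column rank. The partial $l_p$ minimization problem is
$$\min_{u,v}\ \|u\|_p^p\quad\text{s.t. } A_1u+A_2v=b. \tag{3}$$
Following [1], put
$$B=I-A_2(A_2^TA_2)^{-1}A_2^T,\qquad \Phi=BA_1, \tag{4}$$
so that $BA_2=0$.

**Definition 3** (partial $p$-RIC [8]). The partial $p$-RIC of $A$ of order $s$ is the constant $\delta_s$ of the matrix $\Phi$ in (4).

From now on, $\delta_s$ has this meaning.

## 3. Main Results

In this section $A_2$ has full column rank, $A_1x+A_2y=b$, and $\|x\|_0=k$. If $k=0$, then $(x,y)$ is plainly the unique minimizer of (3), so we assume $k\ge1$. The following lemma contains the whole recovery argument.

**Lemma 4.** *If some integer $m\ge1$ satisfies*
$$k^q(1+\delta_m)<m^q(1-\delta_{k+m-1}), \tag{5}$$
*then $(x,y)$ is the unique minimizer of (3).*

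*Proof.* Let $(u,v)$ be feasible with $\|u\|_p^p\le\|x\|_p^p$, and put $h=u-x$. Since $BA_2=0$, we have $\Phi h=0$. Number the coordinates so that $x$ is supported on $\{1,\dots,k\}$ and $|h_{k+1}|\ge|h_{k+2}|\ge\cdots$, with $h_i=0$ for $i>N-r$. Let $h^{(j)}$ be $h$ with all entries after the $j$th set to zero. As in [6, 7, 9], the choice of $u$ and (1) give
$$\sum_{i>k}|h_i|^p\le\sum_{i\le k}\bigl(|x_i|^p-|u_i|^p\bigr)\le\|h^{(k)}\|_p^p\le k^q\|h^{(k)}\|_2^p. \tag{6}$$

Put $f(j)=\|\Phi h^{(j)}\|_p^p$, which vanishes for $j\ge N-r$. For $j\ge k$, the vector $h^{(j+m)}-h^{(j)}$ is $m$-sparse, with entries of modulus at most $|h_{j+1}|$. By (1) and (2),
$$f(j)-f(j+m)\le(1+\delta_m)\,m^{p/2}\,|h_{j+1}|^p. \tag{7}$$
Sum over all $j\ge k$. The left side telescopes, and (6) yields
$$f(k)+\cdots+f(k+m-1)\le(1+\delta_m)\,m^{p/2}k^q\,\|h^{(k)}\|_2^p. \tag{8}$$

By (2), each of the $m$ terms on the left is at least $(1-\delta_{k+m-1})\|h^{(k)}\|_2^p$. This contradicts (5) unless $h^{(k)}=0$. Hence $h=0$ by (6). Finally, $A_2(v-y)=0$ gives $v=y$. ∎

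We now deduce the main theorem of [8]. In that paper $a_1k$ and $a_2k$ are sizes of index sets, and hence integers. We need this only for $a_1k$.

**Theorem 5** ([8, Theorem 5]). *Let $a_1,a_2>0$, with $a_1k$ an integer, and put $c_1=a_1^{1-p/2}$ and $c_2=a_2^{1-p/2}$. If*
$$a_2c_1\,\delta_{(a_2+1)k}+\bigl(|a_1-a_2|c_2+a_2\bigr)\delta_{a_1k}<a_2c_1-|a_1-a_2|c_2-a_2, \tag{9}$$
*then $(x,y)$ is the unique minimizer of (3).*

*Proof.* Put $U=1+\delta_{a_1k}$, $L=1-\delta_{(a_2+1)k}$, and $d=|a_1-a_2|\,a_2^{-p/2}$. After division by $a_2$, condition (9) reads $(1+d)U<c_1L$. In particular, $0<L\le U$.

Let $a=\min\{a_1,a_2\}$. Then $c_1\le a^q+d$: this is clear if $a=a_1$, and otherwise $c_1\le a_1a_2^{-p/2}=a_2^q+d$. Therefore
$$U<c_1L-dU\le(c_1-d)L\le a^qL. \tag{10}$$
The integer $m=\lceil ak\rceil$ satisfies $ak\le m\le a_1k$ and $k+m-1\le(a_2+1)k$. Thus (10) implies (5), and Lemma 4 applies. ∎

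The further assumption $(c_1-1)/c_2>|a_1-a_2|/a_2$ made in [8] says that the right side of (9) is positive, so it holds automatically. The second theorem of [8] also follows at once, for every real $a>1$.

**Theorem 6** ([8, Theorem 6]). *Let $a>1$. If*
$$\delta_{(a+1)k}<\frac{a^{1-p/2}-1}{a^{1-p/2}+1}, \tag{11}$$
*then $(x,y)$ is the unique minimizer of (3). In particular, for each $p\in(0,1]$ it suffices that $\delta_{(a+1)k}<(\sqrt a-1)/(\sqrt a+1)$.*

*Proof.* Condition (11) reads $1+\delta_{(a+1)k}<a^q(1-\delta_{(a+1)k})$. For $m=\lceil ak\rceil$ we have $m\le k+m-1\le(a+1)k$, so (5) holds. The last assertion follows because $a^q\ge\sqrt a$ and $(t-1)/(t+1)$ increases for $t>0$. ∎

## 4. Final Remarks

*The second parameter.* When $a_2k$ is also an integer, (10) implies the hypothesis of Theorem 2 for $\Phi$, with $c=\min\{a_1,a_2\}^q$. Unequal parameters therefore cover no additional matrices. The proof of [8, Theorem 6] also favours $a_1=a_2$, but only after replacing both isometry constants by the larger one.

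*Sharpness.* Lemma 4 uses $\delta_{k+m-1}$ where [7, 10] use $\delta_{k+m}$. For $k=1$ and $m\ge2$, its condition is
$$\delta_m<\theta:=\frac{m^q-1}{m^q+1},$$
and this bound is best possible for every $p$. To see this, take $r=0$, $n>2m$, and
$$\Phi=(1-\theta)^{1/p}\,[\,I_n,\ n^{-1/p}\mathbf 1\,],$$
where $\mathbf 1$ is the all-ones vector. For $m$-sparse $z$, the triangle inequality in each row gives
$$(1-\theta)\Bigl(1-\frac{2m}{n}\Bigr)\|z\|_p^p\le\|\Phi z\|_p^p\le(1-\theta)\|z\|_p^p.$$
Since $\|z\|_2^p\le\|z\|_p^p\le m^q\|z\|_2^p$ and $(1-\theta)m^q=1+\theta$, we obtain $\delta_m\le\theta+2m/n$. Yet the $1$-sparse vector $(0,\dots,0,1)$ and the vector $(n^{-1/p}\mathbf 1,0)$ have the same image and the same $l_p$-norm.

*The form of the statement.* Some displays in our copy of [8] are corrupted. In (2) we use the homogeneous exponent $p$, as in [7, 10]. Condition (9) is condition (14) of [8], with the coefficients its authors use in their displays (27), (30), and (33), and with the orders given by their block sizes.

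In our copy, (14) itself shows $|a_1-a_2|/c_2$ in place of both $|a_1-a_2|c_2+a_2$ and $|a_1-a_2|c_2$. That reading is false. For $p=k=1$ and $a_1=a_2=3$ it would make $\delta_4<1-1/\sqrt3$ sufficient, contrary to the example above with $m=4$ and $n=100$. The same display shows the order $(a_1+1)k$ instead of $(a_2+1)k$. Our proof covers either order, since $k+m-1\le(\min\{a_1,a_2\}+1)k$.

Finally, if $a_1k$ is not an integer, Theorem 5 holds with the same proof once the order $a_1k$ is rounded up, as is done in [7].
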